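# The Sparsity Loss Undoes Random Camera Shake Exactly, Until the Shake Becomes Too Recurrent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-frame motion deblurring is a case of multi-channel sparse blind deconvolution in which the filter is the sharp image and the inputs are traces of camera paths. Such inputs are nonnegative, clustered and far from white, so existing guarantees do not apply. We ask whether the true inverse filter still minimizes the preconditioned sparsity loss on the sphere. Suppose the camera follows an arbitrary symmetric random walk for an exponential exposure time, and let $r$ be the largest probability that it reaches a given pixel other than its starting point. We show that the truth is the only global minimizer of the population $\ell_1$ loss, up to shift and sign, if $r\le0.35$. It is a sharp local minimizer if $r\le 0.45$, and not a local minimizer if $r>1/2$. Long nearest-neighbor shakes are therefore undone exactly in dimension three and higher, but not in the plane. The $\ell_4$ loss is biased for every walk. Adding a linear term to the sparsity loss restores exactness for every walk and yields exact recovery by one linear program.

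## 1 Introduction

A camera that moves during an exposure records the scene convolved with the trace of its own path. A burst of $p$ such frames has the form
$$y_i=g\circledast x_i=\mathcal C(g)x_i,\qquad i=1,\dots,p,$$
where $g\in\mathbb R^n$ is the sharp image, $x_i$ is a sparse blur kernel, and $\mathcal C(g)$ is the matrix of periodic convolution with $g$. Recovering $g$ from the frames is multi-channel sparse blind deconvolution (MSBD). We assume that $\mathcal C(g)$ is invertible and write $g_{\rm inv}$ for the inverse filter.

### 1.1 The Sparsity Loss on the Sphere

Shi and Chi [1] estimate $g_{\rm inv}$ by $Rh$, where $h$ solves
$$\min_{\|h\|_2=1}\ \sum_{i=1}^p\psi_\mu\big(\mathcal C(y_i)Rh\big),\qquad R\propto\Big[\sum_{i=1}^p\mathcal C(y_i)^\top\mathcal C(y_i)\Big]^{-1/2}.\tag{1}$$
Here $\psi_\mu(s)=\mu\log\cosh(s/\mu)$ is summed over entries and tends to $|s|$ as $\mu\to0$. They prove that manifold gradient descent solves (1) for Bernoulli–Gaussian inputs. They also report an experiment with motion blur kernels, in which (1) performs well and the $\ell_4$ loss of Li and Bresler [2] does not.

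### 1.2 Motion Blur and the Location of the Minimizer

That experiment lies outside the theory for a basic reason. The matrix $R$ whitens the frames, which suits white inputs, whereas neighboring entries of a blur kernel are strongly correlated. Before asking whether an algorithm finds the minimizer, one should therefore ask: *under motion blur, is the sharp image the minimizer at all?*

**Theorem 1 (Informal).** *Suppose the camera follows a symmetric random walk. The $\ell_1$ limit of (1) is exact if the walk reaches each other pixel with probability at most $0.35$. It is biased, however many frames are taken, if the walk reaches some other pixel with probability above $1/2$. The $\ell_4$ loss is always biased, and a suitably tilted $\ell_1$ loss is always exact.*

Each entry of a filtered kernel is the final value of a signed integral along the camera path. We record the pixel at which this integral crosses each level for the last time. This turns an arbitrary signed filter into two positive measures that control both the loss and the constraint.

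### 1.3 Paper Organization and Notation

Section 2 states the results and Section 3 outlines the analysis. Section 4 evaluates the thresholds in the plane. Sections 5 and 6 cover related work and open questions, and the appendices contain the proofs.

Pixels, or sites, form a finite abelian group $V$ of order $n$, such as $\mathbb Z_N^d$. We write $e_z$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, $\odot$ for the entrywise product, and $s_\pm=\max(\pm s,0)$ for real $s$. The letters $c,C$ denote positive universal constants.

## 2 Main Results

**Definition 1 (Random shake).** Let $S_t$ be a random walk on $V$ that starts at $0$ and jumps at rate one, with any symmetric step distribution on $V\setminus\{0\}$. Let $T$ be an independent exponential time with mean $L$. The kernels are independent copies of
$$x(z)=\int_0^T 1\{S_t=z\}\,dt .$$

Thus $L$ is the mean number of steps in a blur. Write $\mathbb P_z$ for the law of the walk started at $z$, and put $\tau=\mathbb E\,x(0)$.

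**Definition 2 (Hitting probability).** Let
$$\Gamma(z,b)=\mathbb P_z(S\text{ visits }b\text{ before }T),\qquad r=\max_{z\ne b}\Gamma(z,b)\in(0,1).$$

The matrix $\Gamma$ is positive definite with unit diagonal, and we set $\|q\|_\Gamma^2=q^\top\Gamma q$.

The scalar in $R$ only rescales $\mu$ and the loss, so we take $R^{-2}=(2pL\tau)^{-1}\sum_i\mathcal C(y_i)^\top\mathcal C(y_i)$. Substituting $q=\mathcal C(g)Rh$ gives
$$\mathcal C(y_i)Rh=x_i\circledast q,\qquad \|h\|_2^2=\|q\|_{\rm emp}^2:=\frac1{2pL\tau}\sum_i\|x_i\circledast q\|_2^2 .$$
The image has dropped out, so no result below depends on its condition number. The estimate is $Rh=g_{\rm inv}\circledast q$. It is exact up to shift and scale precisely when $q$ is a nonzero *spike* $te_o$. Let $\operatorname{dist}(q)$ be the distance from $q$ to the set of spikes in the norm $\|\cdot\|_\Gamma$.

### 2.1 Geometry of the Population Loss

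Lemma 1 below gives $\mathbb E\|q\|_{\rm emp}^2=\|q\|_\Gamma^2$. As $p\to\infty$ and $\mu\to0$, problem (1) therefore becomes
$$\min_{\|q\|_\Gamma=1}F(q),\qquad F(q)=\frac1L\,\mathbb E\|x\circledast q\|_1 .\tag{2}$$
The unit spikes $\pm e_o$ have loss $1$.

**Theorem 2 (Threshold for exactness).** *Let $\gamma=1/2000$.*

*(a) If $r\le0.35$, then for every $q\in\mathbb R^V$,*
$$F(q)\ge\|q\|_\Gamma+\gamma\operatorname{dist}(q).\tag{3}$$
*In particular, the global minimizers of (2) are exactly the $2n$ unit spikes.*

*(b) If $r\le0.45$, then (3) holds in a neighborhood of each unit spike.*

*(c) If $r>1/2$, then no spike is a local minimizer of (2). The minimum is at most $\sqrt{8r}/(1+2r)<1$, and every global minimizer satisfies*
$$\operatorname{dist}(q)\ge\frac{(\sqrt{2r}-1)^2}{2+4r}.$$

The thresholds do not depend on the image size, the dimension, the exposure or the step distribution. For the simplest walk they reproduce Pólya's dichotomy between recurrence and transience.

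**Corollary 1 (Nearest-neighbor shake).** *Let $S$ be the simple random walk on $\mathbb Z_N^d$, with $N\ge3$.*

- *If $d\ge3$ and $N\ge N_0(d)$, then (3) holds for all $q$ and every $L\le n/100$.*
- *If $d=2$ and $L\ge60$, or $d=1$ and $L>4$, then no spike is a local minimizer of (2).*

The $\ell_4$ loss has no regime of exactness.

**Theorem 3 (Bias of the $\ell_4$ loss).** *For every walk and every $L$, the function $\mathbb E\|x\circledast q\|_4^4$ on the sphere $\|q\|_\Gamma=1$ has no critical point within angle $r(1-r)/16$ of a spike.*

For $r\le0.35$, the advantage of (1) over the $\ell_4$ loss thus persists with infinitely many frames.

### 2.2 Tilting the Loss

The failure in Theorem 2(c) comes from oversharpening, which makes the estimated kernels slightly negative. This suggests charging more for negative entries. For $\beta\ge1$, define
$$\psi_{\mu,\beta}(s)=\frac{\beta+1}2\,\psi_\mu(s)-\frac{\beta-1}2\,s,\qquad \psi_{0,\beta}(s)=s_++\beta s_- ,$$
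and let $F_\beta(q)=L^{-1}\mathbb E\,\psi_{0,\beta}(x\circledast q)$. When $\beta>1$, spikes are understood to have $t\ge0$.

**Theorem 4 (Exactness for every walk).** *If $\beta\ge7/(1-r)^2$, then $F_\beta$ satisfies (3) for every $q$, with $\gamma=(1-r)^2/4$. If $\beta<r/(1-r)$, then no spike is a local minimizer of $F_\beta$ on the sphere.*

For the planar simple random walk with $2\le L\le n$, we have $1-r\asymp1/\log L$. A tilt of order $\log L$ is then necessary, and one of order $\log^2L$ suffices.

### 2.3 Guarantees for Finitely Many Frames

Under Definition 1, a fraction $1/(L+1)$ of the frames is not blurred at all. Exactness does not rely on these frames. The next theorem allows a minimum exposure $\varepsilon L$, which reduces their probability to at most $e^{-\varepsilon L}$.

**Theorem 5 (Finitely many frames).** *Suppose that $\beta=1$ and $r\le0.35$, or that $\beta\ge7/(1-r)^2$, and let $\gamma$ be the corresponding constant. Condition each exposure on $T\ge\varepsilon L$, where $0\le\varepsilon\le c\gamma/\beta$. For $p\ge2$, with probability at least*
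$$1-C\,\frac{\beta n}{\gamma}\sqrt{\frac{\log p}{(1-r)p}},$$
*the following statements hold.*

*(a) For every $\mu\ge0$, every global minimizer of (1) with the loss $\psi_{\mu,\beta}$ satisfies $\operatorname{dist}(q)\le 2\beta\mu n/(\gamma L)$. In particular, $\mu=0$ gives exact recovery.*

*(b) The linear program*
$$\min_u\ \sum_i\psi_{0,\beta}(y_i\circledast u)\quad\text{subject to}\quad\sum_i(y_i\circledast u)(0)=1\tag{4}$$
*has a unique solution, which is a positive multiple of $g_{\rm inv}$.*

*Statement (b) also holds for $\beta=1$ and $r\le0.45$.*

In the plane with $L\le n$, it follows that $n^2\operatorname{polylog}n$ frames suffice. Part (a) is unchanged if every frame has an unknown shift. Part (b) uses the common starting point of the paths.

### 2.4 Comparisons to Existing Approaches

The recovery guarantees in [1–5] assume inputs with independent, symmetrically distributed entries. Recent work [6] allows a support shared by all channels but keeps independent Gaussian amplitudes. All these inputs have a flat expected power spectrum, so the population constraint is a round sphere in $q$. Ours is an ellipsoid with condition number of order $L$ for long nearest-neighbor shakes.

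In dictionary learning, local optimality conditions for $\ell_1$ minimization are available for general coefficients, including nonnegative ones [7, 8]. Global identifiability is known under a determinant normalization and a scattering condition [9]. These results concern different programs. To our knowledge, Theorem 2 gives the first global exactness result, and the first failure threshold, for (1) with inputs that are not white.

## 3 Overview of the Analysis

### 3.1 Proof Outline of Theorems 2 and 4

Fix $q$, and define
$$X_t=\int_0^tq(S_s)\,ds,\qquad \nu=\frac1L\sum_{z\in V}\mathbb P_z .$$
We also write $\nu(\cdot)$ for integration against $\nu$. By symmetry of the steps, $(x\circledast q)(z)$ has the law of $X_T$ under $\mathbb P_z$. Hence $F_\beta=F_++\beta F_-$, where $F_\pm=\nu((X_T)_\pm)$.

The first step is an exact formula for every entrywise loss. Let $\mathcal E(u,v)=u^\top\Gamma^{-1}v$ and $\mathcal E(u)=\mathcal E(u,u)$. The matrix $A=\Gamma\operatorname{diag}(q)$ is self-adjoint for this inner product. Let $(\lambda_j,\varphi_j)$ be its $\mathcal E$-orthonormal eigenpairs, and put $m_j=\mathcal E(\mathbf 1,\varphi_j)^2$.

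**Lemma 1 (Spectral formula).** *Let $\xi$ be a standard exponential variable. For every measurable $\psi$ of polynomial growth,*
$$\nu(\psi(X_T))=\frac1\tau\sum_jm_j\,\mathbb E\,\psi(\tau\lambda_j\xi).$$
*In particular,*
$$F_\pm=\sum_jm_j(\lambda_j)_\pm,\qquad \nu(X_T^2)=2\tau\|q\|_\Gamma^2,\qquad \nu(X_T^4)=24\tau^3\|q\odot\Gamma q\|_\Gamma^2 .$$

Applying Lemma 1 to filters with two nonzero entries gives the negative results. For the positive results we use the expected range
$$I(q)=\nu\Big(\max_{t\le T}X_t-\min_{t\le T}X_t\Big).$$
This is a seminorm, with $F(q)\le I(q)$ and $I(e_o)=1$.

By continuity, it suffices to treat $q$ with no zero entry. Call a site positive or negative according to the sign of $q$, and define
$$\alpha_z=|q_z|\,\mathbb P_z(X_t\ne0\text{ for all }0<t\le T).$$
Let $\alpha_+$ and $\alpha_-$ be the restrictions of $\alpha$ to the positive and negative sites. Put
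$$I_\pm=\|\alpha_\pm\|_1,\qquad D_\pm=\sum_{z:\ \pm q_z>0}\frac{\alpha_z^2}{|q_z|}.$$

**Lemma 2 (Reduction to positive measures).** *We have $I=I_++I_-$ and $F_+-F_-=I_+-I_-$. Moreover,*
$$\|q\|_\Gamma^2\le\|\alpha_+\|_\Gamma^2+\|\alpha_-\|_\Gamma^2,\tag{5}$$
$$I_-^2\le F_-\,(I-D_+),\qquad I_+^2\le F_+\,(I-D_-).\tag{6}$$

In particular, $\|q\|_\Gamma\le I(q)$. The next lemma brings in the hitting probability.

**Lemma 3 (Level crossings).** *Let $o$ be a positive site and $\sigma=I-\alpha_o$. Then*
$$q_o-\alpha_o\le\frac{r\sigma}{1-r},\qquad I(q-q_oe_o)\le\frac{\sigma}{1-r}.\tag{7}$$

These lemmas create a trade-off. If $\alpha$ is spread out, (5) makes $\|q\|_\Gamma$ small. If $\alpha$ has heavy atoms, (7) makes $D_\pm$ large, and (6) then makes the loss large. Appendix B reduces the trade-off to two inequalities in one variable. It proves (3) with the larger distance $\operatorname{dist}_I$, measured in the norm $I$.

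### 3.2 Proof Outline of Theorems 3 and 5

Lemma 1 gives the gradient of the $\ell_4$ loss at a spike, and a dimension-free Hessian bound keeps the gradient nonzero nearby. For Theorem 5, the empirical and population problems differ by a function with a small Lipschitz constant that vanishes on the spikes. Linear growth survives such a perturbation. The details are in Appendix C.

## 4 Numerical Examples

For the planar simple random walk, Appendix D shows that as $N\to\infty$,
$$r\to\frac{L+1-\operatorname{agm}(1,2L+1)}{L},\tag{8}$$
where agm is the arithmetic–geometric mean. The table evaluates this formula. No simulation is involved.

| Mean steps $L$ | $r$ | Status of the truth in (2) | Tilt sufficient for global exactness |
|---|---|---|---|
| 9 | 0.346 | global minimizer | none needed |
| 28 | 0.447 | sharp local minimizer | 23 |
| 60 | 0.504 | not a local minimizer | 29 |
| 1000 | 0.651 | not a local minimizer | 58 |

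The transition occurs at a few dozen steps, however large the image is. The fraction of nonzero entries in the kernels can thus be arbitrarily small while the loss is biased.

## 5 Further Related Work

**Sparsity criteria for deconvolution.** Consistency of scale-invariant criteria for independent inputs goes back to Donoho [10]. Some single-image deblurring objectives prefer the no-blur solution [11], whereas the bias found here is toward oversharpening. Linearly constrained $\ell_1$ programs like (4) appear in [4, 5]. Random trajectories are used to model shake in [12]. Our sampling argument follows the use of uniform subgradient convergence in [13].

**Functionals of Markov chains.** Lemma 1 is a short consequence of Kac's moment formula [14] and is close to Sznitman's formula for occupation times of random interlacements [15]. The martingale step in Lemma 2 is the matrix Wiener–Hopf factorization of Barlow, Rogers and Williams [16]. Indefinite inner products are an established tool in that theory [17]. Our contribution is to combine this structure with the crossing bounds (7) to obtain the extremal inequality (3).

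## 6 Discussions

Under random shake, exactness of the sparsity loss depends on how recurrent the path is, and a linear tilt removes this dependence. Several questions remain open.

- *The remaining windows.* We do not decide global exactness for $0.35<r\le1/2$, or local exactness for $0.45<r\le1/2$. The necessary and sufficient tilts differ by a factor of order $1/(1-r)$.
- *Gradient descent.* We locate the global minimizers and recover the filter by a linear program. We do not exclude other local minimizers or prove convergence from a random start.
- *Other trajectories.* The proofs use reversibility and a nearly exponential exposure. They do not cover paths with inertia, so they do not directly model the kernels in the experiment of [1].
- *Fewer frames.* We have not optimized the number of frames in Theorem 5.

## A Prerequisites

Let $P$ be the symmetric transition matrix of the steps, and put $K=(1+1/L)\,\mathrm{Id}-P$. The walk killed at $T$ has generator $-K$ and Green matrix $G=K^{-1}=\tau\Gamma$. Also $K\mathbf 1=\mathbf 1/L$.

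**Fact 1.** *For all $u$ and $q$,*
$$\|u\|_\infty^2\le\mathcal E(u),\qquad |q^\top u|^2\le\|q\|_\Gamma^2\,\mathcal E(u),\qquad \|q\|_2^2\le\frac2{1-r}\|q\|_\Gamma^2 .$$
*If $\phi(0)=0$ and $\phi$ is $\ell$-Lipschitz on an interval containing $0$ and the entries of $u$, then $\mathcal E(\phi(u))\le\ell^2\mathcal E(u)$.*

*Proof.* The first two bounds are Cauchy–Schwarz. The diagonal of $K\Gamma=\mathrm{Id}/\tau$ gives $1/\tau\ge(1-r)(1+1/L)$, while $\|K\|\le2(1+1/L)$. This proves the third. The last claim follows from
$$\mathcal E(u)=\frac\tau L\sum_zu_z^2+\frac\tau2\sum_{z,b}P(z,b)(u_z-u_b)^2 .\qquad\square$$

**Fact 2.** *The time spent at $z$ has $\nu$-integral $1$. The time spent at $z$ after the first visit to $o$ has $\nu$-integral $\Gamma(o,z)$.*

*Proof.* We have $L^{-1}\sum_bG(b,z)=1$. Hence $\nu(S\text{ visits }o)=1/\tau$, and the second integral is $G(o,z)/\tau$. $\square$

**Fact 3 (Kac's formula [14]).** *For functions $f_1,\dots,f_k$ on $V$,*
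$$\mathbb E_z\prod_{j=1}^k\int_0^Tf_j(S_t)\,dt=\sum_\pi\big(G\operatorname{diag}(f_{\pi(1)})\cdots G\operatorname{diag}(f_{\pi(k)})\mathbf 1\big)(z),$$
*where $\pi$ runs over all permutations.*

## B Proofs for Section 3.1

### B.1 Proof of Lemma 1

We have $L^{-1}\mathbf 1^\top u=\mathcal E(\mathbf 1,u)/\tau$. Fact 3 therefore gives, for every $k\ge0$,
$$\nu(X_T^k)=k!\,\tau^{k-1}\mathcal E(\mathbf 1,A^k\mathbf 1)=\frac1\tau\sum_jm_j\,\mathbb E(\tau\lambda_j\xi)^k .$$
A finite mixture of exponentials is determined by its moments, which proves the formula. The last two identities follow from $A\mathbf 1=\Gamma q$ and $A^2\mathbf 1=\Gamma(q\odot\Gamma q)$. $\square$

### B.2 Proof of Lemma 2

**Final times.** The path $X$ is piecewise linear with nonzero slopes. Define the *weight* of a random set $J\subseteq[0,T]$ as $\nu\big(\int_J|q(S_t)|\,dt\big)$. If $X$ is injective on $J$, the inner integral is the Lebesgue measure of the set of levels $X(J)$.

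Call $t$ *final* if the level $X_t$ is not attained in $(t,T]$. By Fact 2 and the Markov property, the final times spent at $z$ have weight $\alpha_z$. Every attained level has exactly one final time, so $I=\sum_z\alpha_z$.

**Spectral subspaces.** Let $H_\pm$ be spanned by the eigenvectors of $A$ with $\pm\lambda_j>0$. The form
$$[u,v]=\sum_zq_zu_zv_z=\mathcal E(u,Av)$$
is positive definite on $H_+$ and negative definite on $H_-$. The two spaces are orthogonal for both $[\cdot,\cdot]$ and $\mathcal E$. By Sylvester's law of inertia, $\dim H_-$ is the number of negative sites.

Let $T_-=\inf\{t:X_t<0\}$ and $U_-(z)=\mathbb P_z(T_-<T)$. We claim that $U_-\in H_-$. If $A\varphi=\lambda\varphi$ with $\lambda<0$, then $K\varphi=q\odot\varphi/(\tau\lambda)$. Hence
$$\varphi(S_t)\,e^{X_t/(\tau\lambda)}\,1\{t<T\}$$
is a martingale, and it is bounded up to $T_-$. Optional stopping gives
$$\varphi(z)=\mathbb E_z\big[\varphi(S_{T_-});\,T_-<T\big].$$
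By linearity this holds for all $\varphi\in H_-$. Since $S_{T_-}$ is a negative site, restriction to the negative sites is injective on $H_-$. By dimension it is bijective. The element equal to $1$ on all negative sites is $U_-$, which proves the claim.

Likewise, $U_+(z)=\mathbb P_z(X\text{ becomes positive before }T)$ belongs to $H_+$. Almost surely $X$ is nonzero at every jump time and at $T$, so every return to zero is a sign change. Therefore
$$\alpha_+=q\odot(\mathbf 1-U_-),\qquad\alpha_-=-q\odot(\mathbf 1-U_+).$$

**Proof of (5).** Decompose $\mathbf 1=\mathbf 1_++\mathbf 1_-$ with $\mathbf 1_\pm\in H_\pm$. The $H_+$ component of $\Gamma\alpha_+=A(\mathbf 1-U_-)$ is $A\mathbf 1_+$. Thus $\mathcal E(A\mathbf 1_+)\le\|\alpha_+\|_\Gamma^2$, and similarly $\mathcal E(A\mathbf 1_-)\le\|\alpha_-\|_\Gamma^2$. The left sides add up to $\mathcal E(A\mathbf 1)=\|q\|_\Gamma^2$.

**Proof of (6).** By Lemma 1, $F_\pm=\pm[\mathbf 1_\pm,\mathbf 1_\pm]$. The vectors $\mathbf 1-U_-$ and $\mathbf 1-U_+$ have disjoint supports, and $[U_-,U_+]=0$. Expanding $[\mathbf 1-U_-,\mathbf 1-U_+]=0$ gives
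$$[\mathbf 1,\mathbf 1]=[\mathbf 1,U_+]+[\mathbf 1,U_-].$$
It follows that $I_\pm=\pm[\mathbf 1,U_\pm]$, and that $I_+-I_-=[\mathbf 1,\mathbf 1]=F_+-F_-$. Moreover,
$$D_+=[\mathbf 1-U_-,\mathbf 1-U_-]=I+[U_-,U_-].$$
Cauchy–Schwarz on $H_-$ now yields $I_-^2=[\mathbf 1_-,U_-]^2\le F_-(I-D_+)$. The other inequality is symmetric. $\square$

### B.3 Proof of Lemma 3

For a time $t$ that is not final, let $t'$ be the next time at the same level. Let $J$ consist of the non-final times $t$ such that $S_t=o$ and the walk avoids $o$ on $[t',T]$.

The non-final times at $o$ have weight $q_o-\alpha_o$. At $t'$ the path returns from above, so $S_{t'}$ is almost surely a negative site and differs from $o$. By the strong Markov property, $J$ has weight at least $(1-r)(q_o-\alpha_o)$.

The path $X$ is injective on $J$, because a later time at the same level cannot be spent at $o$. Each level in $X(J)$ has its final time at a site $z\ne o$, after a visit to $o$. By Fact 2, such final times have total weight
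$$\sum_{z\ne o}\Gamma(o,z)\alpha_z\le r\sigma .$$
This proves the first inequality.

For the second, call a maximal time interval spent away from $o$ a *sojourn*. The range of the integral of $q-q_oe_o$ is at most the sum of the ranges of $X$ over the sojourns. Call a time in a sojourn *fresh* if its level has not been attained earlier in that sojourn. Then $I(q-q_oe_o)$ is at most the weight of the fresh times.

Freshness depends only on the past, and after a fresh time the walk avoids $o$ until $T$ with probability at least $1-r$. So at least a fraction $1-r$ of this weight belongs to a sojourn ending at $T$. Every level attained in that sojourn has its final time away from $o$. Its fresh times therefore have weight at most $\sigma$. $\square$

### B.4 Proof of Theorem 2(a)

All our bounds remain valid when $r$ is increased, so we use $r=0.35$. Normalize $I=1$, and put
$$w=I_+I_-\le\tfrac14,\qquad B_\pm=\|\alpha_\pm\|_2^2,\qquad \Delta=F^2-\|q\|_\Gamma^2 .$$
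The off-diagonal entries of $\Gamma$ are at most $r$, so (5) gives
$$\|q\|_\Gamma^2\le r(I_+^2+I_-^2)+(1-r)(B_++B_-)=1-0.7w-0.65(1-B_+-B_-).\tag{9}$$
In Steps 1 and 2 we assume $w>0$.

**Step 1: a lower bound on the loss.** Every positive site has $\alpha_z\le\sqrt{B_+}\le(1+B_+)/2$. The bound $q_z\le\alpha_z+\frac r{1-r}(1-\alpha_z)$ from (7) is increasing in $\alpha_z$. Hence $q_z\le B_++(1-B_+)/1.3$, and
$$\frac{D_+}{1-D_+}\ge1.3\,\frac{B_+}{1-B_+}.$$
By Lemma 2,
$$F=1-2I_-+2F_-\ge1-2w+2I_-^2\frac{D_+}{1-D_+}\ge1-2w+2.6\,I_-^2\frac{B_+}{1-B_+}.$$
The same holds with the signs exchanged. Define
$$\zeta=\max_\pm\frac{I_\mp}{I_\pm}\cdot\frac{B_\pm}{1-B_\pm},\qquad\eta=1-1.3\zeta,\qquad\theta=\frac{1-\zeta}{1+\zeta}.$$
Since $B_\pm\le I_\pm^2$, we have $\zeta\le1/2$. We have shown that
$$F\ge1-2w\eta>0.\tag{10}$$

**Step 2: comparison with the constraint.** The definition of $\zeta$ gives $B_\pm\le\zeta I_\pm/(\zeta I_\pm+I_\mp)$. Therefore
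$$1-B_+-B_-\ge\frac{w(1-\zeta^2)}{\zeta+w(1-\zeta)^2}=\frac{4w\theta}{1-(1-4w)\theta^2}\ge4w\big(\theta+(1-4w)\theta^3\big).$$
Together with (9) and (10), this yields
$$\frac\Delta w\ge0.7-4\eta+2.6\theta+4w\cdot\eta^2+(1-4w)\cdot2.6\theta^3 .$$
The right side is affine in $w\in[0,1/4]$, so it suffices to check the endpoints. Both $\theta$ and $\theta+\theta^3$ are convex in $\zeta\in[0,1]$. Their tangent lines at $\zeta=1/4$ and $\zeta=1/3$, respectively, give
$$\theta\ge0.92-1.28\zeta,\qquad\theta+\theta^3\ge\frac{41-63\zeta}{32}\ge1.28-2\zeta .$$
At $w=1/4$, the right side equals
$$-2.3+2.6\zeta+1.69\zeta^2+2.6\theta\ge(1.3\zeta-0.28)^2+0.0136 .$$
At $w=0$, it equals
$$-3.3+5.2\zeta+2.6(\theta+\theta^3)\ge0.028 .$$
Thus $\Delta\ge w/100$.

**Step 3: linear growth.** Since $F\ge1-2w$, (9) also gives
$$\Delta\ge0.65(1-B_+-B_-)-3.3w.$$
Both bounds on $\Delta$ hold when $w=0$ as well, since then $q$ has one sign and $F=1$.

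Let $o$ maximize $\alpha$. Replacing $q$ by $-q$ if necessary, assume that $o$ is positive. Since $B_++B_-\le\alpha_o=1-\sigma$, the two bounds give $331\Delta\ge0.65\sigma$. Both $F$ and $\|q\|_\Gamma$ are at most $I=1$. By (7),
$$F-\|q\|_\Gamma\ge\frac\Delta2\ge\frac\sigma{1020}\ge\frac{I(q-q_oe_o)}{2000}.\qquad\square$$

### B.5 Proof of Theorem 2(b) and of Sufficiency in Theorem 4

For a positive site $o$, write $a=\alpha_o$, $\sigma_+=I_+-a$ and $\sigma_-=I_-$, so that $\sigma=\sigma_++\sigma_-$. By (7),
$$I-D_+\le\sigma+a-\frac{a^2}{q_o}\le\sigma+(q_o-a)\le\frac\sigma{1-r}.$$
Lemma 2 therefore gives
$$F_\beta\ge a+\sigma_+-\sigma_-+(1+\beta)(1-r)\frac{\sigma_-^2}{\sigma}.\tag{11}$$

**Theorem 2(b).** Take $\beta=1$ and $r=0.45$. As $q\to e_o$, we have $\sigma\le\sum_{z\ne o}|q_z|\to0$, and $a\to1$ by (7). From (5),
$$\|q\|_\Gamma^2\le a^2+2ra\sigma_++\sigma^2,\qquad\text{so}\qquad \|q\|_\Gamma\le a+r\sigma_++\frac{\sigma^2}{2a}.$$
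With $s=\sigma_-/\sigma$, (11) yields
$$F-\|q\|_\Gamma\ge\sigma\big(0.55-1.55s+1.1s^2\big)-\frac{\sigma^2}{2a}\ge0.0039\,\sigma-\frac{\sigma^2}{2a}.$$
Once $\sigma\le a/300$, this is at least $0.002\,\sigma\ge I(q-q_oe_o)/2000$. The case of $-e_o$ is symmetric.

**Theorem 4.** If every site is negative, then $F_\beta=\beta I(q)$, and the claim follows by comparing $q$ with the zero spike. Otherwise, let $o$ maximize $\alpha_+$. Then
$$\|\alpha_+\|_\Gamma^2\le rI_+^2+(1-r)aI_+\le\Big(I_+-\frac{(1-r)\sigma_+}2\Big)^2 .$$
Also $\|q\|_\Gamma\le\|\alpha_+\|_\Gamma+\sigma_-$ by (5). Using (11) and then the AM–GM inequality,
$$F_\beta-\|q\|_\Gamma\ge\frac{(1-r)\sigma}2-\frac52\sigma_-+\beta(1-r)\frac{\sigma_-^2}\sigma\ge\frac{(1-r)\sigma}4+\Big((1-r)\sqrt\beta-\frac52\Big)\sigma_- .$$
The last term is nonnegative because $\sqrt7>5/2$. By (7), the first is at least $(1-r)^2I(q-q_oe_o)/4$. $\square$

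### B.6 Proof of Theorem 2(c) and of Necessity in Theorem 4

Choose $b$ with $\Gamma(0,b)=r$, and let $q=e_0-se_b$ with $0<s\le1$. Put $m=1-s$ and $k=2s(1-r)$, so that $\|q\|_\Gamma^2=m^2+k$.

The matrix $A$ has two nonzero eigenvalues $\lambda_1>0>\lambda_2$, with sum $m$ and product $-s(1-r^2)$. The total weight $m_1+m_2$ is the squared $\mathcal E$-norm of the projection of $\mathbf 1$ onto $\operatorname{span}(\Gamma e_0,\Gamma e_b)$, which is $2/(1+r)$. Both eigenvalues satisfy $|\lambda|=(\lambda^2-\lambda_1\lambda_2)/(\lambda_1-\lambda_2)$. Lemma 1 thus gives
$$F(q)=\frac{m^2+2k}{\sqrt{m^2+2(1+r)k}} .\tag{12}$$
Since $F_\beta=m+\frac{1+\beta}2(F-m)$, as $s\to0$ we obtain
$$F_\beta(q)-\|q\|_\Gamma=\frac k{2m}\big((1+\beta)(1-r)-1\big)+O(s^2).$$
This is negative for small $s$ when $\beta<r/(1-r)$. It proves both statements about local minimizers.

Next, let $t=k/(m^2+2k)$, which ranges over $(0,1/2]$. Formula (12) reads
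$$\frac{\|q\|_\Gamma^2}{F(q)^2}=(1-t)(1+2rt).$$
At $t=(2r-1)/(4r)$ this equals $(1+2r)^2/(8r)$, which proves the bound on the minimum.

Finally, let $\|q\|_\Gamma=1$. Write $q=te_o+v$, where $v$ is $\Gamma$-orthogonal to $e_o$ and $\|v\|_\Gamma=\operatorname{dist}(q)$. Put $u=\Gamma e_o$, so that $v^\top u=0$. By Fact 2 and the Markov property, the time spent at $z$ by paths that never visit $o$ has $\nu$-integral $(1-u_z)^2$. Hence
$$F(q)\ge|\nu(X_T;\,S\text{ visits }o)|=\Big|\sum_zq_z(2u_z-u_z^2)\Big|=\big|t+v^\top(u-u\odot u)\big| .$$
By Fact 1, $\mathcal E(u-u\odot u)\le\mathcal E(u)=1$. Thus $F(q)\ge|t|-\|v\|_\Gamma\ge1-2\operatorname{dist}(q)$. Comparing this with $\sqrt{8r}/(1+2r)$ gives the distance bound. $\square$

## C Proofs for Section 3.2

### C.1 Proof of Theorem 3

By Lemma 1, the loss is proportional to the quartic form $M(q)=\|q\odot\Gamma q\|_\Gamma^2$. Take $q=e_0+se_b$ with $\Gamma(0,b)=r$. Then
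$$M(q)=1+2s(r+r^2)+O(s^2),\qquad\|q\|_\Gamma^4=1+4sr+O(s^2).$$
The spherical gradient at a spike therefore has norm at least $2r(1-r)/\sqrt{1-r^2}>2r(1-r)$.

By Fact 1,
$$|\mathcal E(u,Au)|=|q^\top(u\odot u)|\le2\|q\|_\Gamma\|u\|_\infty\mathcal E(u)^{1/2}\le2\|q\|_\Gamma\,\mathcal E(u).$$
So $0\le M=\mathcal E(A^2\mathbf 1)\le4$ on the sphere. On each great circle, $M-2$ is a trigonometric polynomial of degree at most $4$, bounded by $2$. By Bernstein's inequality its second derivative is bounded by $32$. The spherical Hessian thus has norm at most $32$, and the gradient cannot vanish within angle $2r(1-r)/32$. $\square$

### C.2 Proof of Theorem 5

Define
$$\hat F(q)=\frac1{pL}\sum_i\psi_{0,\beta}(x_i\circledast q),\qquad\hat\Lambda(q)=\frac1{p\tau}\sum_i(x_i\circledast q)(0),\qquad\Lambda(q)=(\Gamma q)_0 .$$
Let $\delta$ be a sufficiently small universal multiple of $\gamma$. We first show that, with the stated probability, the functions
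$$\hat F-F_\beta,\qquad\|\cdot\|_{\rm emp}-\|\cdot\|_\Gamma,\qquad\hat\Lambda-\Lambda\tag{13}$$
are $\delta$-Lipschitz in the norm $I$.

For the second function, it suffices that the Fourier eigenvalues of the two quadratic forms agree up to relative error $c\delta$. Indeed, the gradient of $\sqrt{v^\top Wv}-\|v\|_2$ has norm $O(\|W-\mathrm{Id}\|)$ for $W$ near the identity.

**Effect of the minimum exposure.** If $|\vartheta(t)|\le\Theta(t)$ with $\Theta$ nondecreasing, then
$$\big|\mathbb E[\vartheta(T)\mid T\ge\varepsilon L]-\mathbb E\vartheta(T)\big|\le(e^\varepsilon-1)\,\mathbb E\Theta(T)+\mathbb E[\Theta(T);T<\varepsilon L]\le3\varepsilon\,\mathbb E\Theta(T).$$
The range of a path is nondecreasing in time. Hence $\mathbb E\hat F-F_\beta$ is $3\beta\varepsilon$-Lipschitz in $I$.

Let $\omega_k\ge0$ be the eigenvalue of $\mathrm{Id}-P$ at frequency $k$, and let $\hat x_k$ be the Fourier coefficient of $x$. The functions
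$$\mathbb E[\hat x_k\mid T=t]=\int_0^te^{-\omega_ks}ds,\qquad\mathbb E\big[|\hat x_k|^2\mid T=t\big]=2\int_0^t(t-s)e^{-\omega_ks}ds$$
are also nondecreasing. Their means thus change by a relative error of at most $3\varepsilon$. This contributes $O(\varepsilon)$ to the other two Lipschitz constants. The conditioning multiplies the mean of any nonnegative variable by at most $e^\varepsilon\le3$.

**Sampling error.** Take $\psi_{0,\beta}'(0)=1$. Each coordinate of $\nabla\hat F(q)$ is an average of $p$ independent terms, the $i$th bounded by $\beta T_i/L$. It depends on $q$ only through which of $np$ linear forms are negative. By Sauer's lemma, there are at most $(ep)^n$ such patterns. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathbb E\sup_q\|\nabla\hat F(q)-\mathbb E\nabla\hat F(q)\|_\infty\le C\beta\sqrt{\frac{n\log p}p}.$$
Integrating along segments and using Fact 1, we find that the Lipschitz constant of $\hat F-\mathbb E\hat F$ has mean at most
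$$C\beta n\sqrt{\frac{\log p}{(1-r)p}}.\tag{14}$$

Next, let $G_k=(1/L+\omega_k)^{-1}\le L$. Before conditioning, Fact 3 gives $\mathbb E|\hat x_k|^2=2LG_k$. Each of the $24$ terms in $\mathbb E|\hat x_k|^4$ equals $LG_k^2G_0$ or $LG_k^2G_{2k}$, so $\mathbb E|\hat x_k|^4\le6(\mathbb E|\hat x_k|^2)^2$. The largest relative sampling error among the $n$ eigenvalues therefore has mean at most $C\sqrt{n/p}$.

Finally, $\mathbb E\|x\|_2^2/\tau^2=2L/\tau=2\sum_z\Gamma(0,z)\le2n$ before conditioning. So the Lipschitz constant of $\hat\Lambda-\mathbb E\hat\Lambda$ also has mean at most (14). Markov's inequality proves the claim about (13).

**Part (a).** Let $c_p=\hat F(e_0)/\|e_0\|_{\rm emp}=1+O(\delta)$. The function
$$\big(\hat F-c_p\|\cdot\|_{\rm emp}\big)-\big(F_\beta-\|\cdot\|_\Gamma\big)$$
is $C\delta$-Lipschitz in $I$ and vanishes on all spikes. The growth bounds of Appendix B give
$$\hat F(q)\ge c_p\|q\|_{\rm emp}+\tfrac\gamma2\operatorname{dist}_I(q).$$
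Since $0\le\psi_{0,\beta}-\psi_{\mu,\beta}\le\beta\mu$ entrywise, a minimizer of the smoothed loss on $\|q\|_{\rm emp}=1$ has $\hat F(q)\le c_p+\beta\mu n/L$. This proves (a).

**Part (b).** Since $\Lambda\le\|\cdot\|_\Gamma$, we have $F_\beta-\Lambda\ge\gamma\operatorname{dist}_I$ near $e_0$ in all the stated cases. Near $e_0$, the closest spike is a positive multiple of $e_0$. The same perturbation argument gives
$$\hat F(q)\ge\frac{\hat F(e_0)}{\hat\Lambda(e_0)}\,\hat\Lambda(q)+\tfrac\gamma2\operatorname{dist}_I(q)$$
in that neighborhood. By homogeneity, $e_0/\hat\Lambda(e_0)$ is a strict local minimizer of $\hat F$ on the hyperplane $\hat\Lambda=1$. By convexity it is the unique global minimizer. Up to scaling, this is (4) with $q=g\circledast u$. $\square$

## D Proof of Corollary 1

A nearest-neighbor path to $0$ passes through a neighbor of $0$, and all neighbors are equivalent by symmetry. The diagonal of $KG=\mathrm{Id}$ therefore gives
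$$r=1+\frac1L-\frac1\tau,\qquad\tau=\frac1n\sum_k\frac1{1/L+\omega_k},\qquad\omega_k=1-\frac1d\sum_{j=1}^d\cos k_j .$$
As a hitting probability, $r$ increases with $L$ and is at least its value on $\mathbb Z^d$. For fixed $L$, it converges to that value as $N\to\infty$.

**Dimensions one and two.** On the infinite lattice the sum becomes a classical integral. It gives $1/\tau=\sqrt{2L+1}/L$ for $d=1$, and $1/\tau=\operatorname{agm}(1,2L+1)/L$ for $d=2$. The first formula shows that $r>1/2$ for $L>4$. The second gives (8), and $\operatorname{agm}(1,121)<31$ shows that $r>1/2$ at $L=60$. Theorem 2(c) applies.

In the plane, $\omega_k\asymp|k|^2$ gives $\tau\asymp\log L$ for $2\le L\le n$. Together with $1-r\ge1/(L+1)$, this shows that $1-r\asymp1/\log L$.

**Dimension three and higher.** Separating the term $k=0$, and using that $|k|^{-2}$ is integrable, we get $\tau\le L/n+\tau_d+o(1)$ uniformly in $L$, where
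$$\tau_d=\int_0^\infty e^{-t}\Big(\frac1{2\pi}\int_{-\pi}^{\pi}e^{(t/d)\cos k}\,dk\Big)^d\,dt .$$
By Jensen's inequality, $\tau_d$ is nonincreasing in $d$. Watson's integral [18] gives $\tau_3=1.51638\ldots$. At $L=n/100$ we therefore have $r\le1-1/1.527+o(1)$, which is below $0.35$ for large $N$. Monotonicity in $L$ and Theorem 2(a) complete the proof. $\square$
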